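# Polynomial VC Dimension Bounds for Sigmoidal Networks with Alternating Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns concept classes defined by first order formulas over the real numbers with exponentiation, or with other Pfaffian functions. Macintyre and Sontag proved that all such classes have finite VC dimension. We show that a formula of length $\lambda$ with $\nu$ blocks of quantifiers has VC dimension $O(\lambda^{2\nu+6})$, and that the worst case over all formulas of length $\lambda$ is $2^{\Theta(\lambda)}$. The exponent must grow linearly with $\nu$, even without exponentials. Weights, inputs, and quantified variables are all unbounded. Polynomial sample complexity follows for sigmoidal networks of any depth whose gates solve optimization or min-max problems. Corresponding bounds are given for Betti numbers. The proofs rest on a general result, valid in every o-minimal expansion of the real field, which reduces bounds for arbitrary formulas to bounds for systems of equations.

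## 1 Introduction

A feedforward network with activation $\sigma_s(x)=1/(1+e^{-x})$ classifies an input $x$, for weights $w$, according to the truth of a formula $\Phi(w,x)$ built from arithmetic operations and exponentials. Macintyre and Sontag [17] proved that the resulting concept class has finite Vapnik-Chervonenkis dimension. Their Theorem 8 says much more: the dimension is finite for *every* first order formula, however its quantifiers are arranged. They observed that the model-theoretic arguments would give enormous estimates, and they proposed the search for good ones.

For formulas without quantifiers, polynomial bounds were found by Karpinski and Macintyre [14]. Quantifiers appear, however, as soon as a network contains an optimization step, or its input is modified by an adversary or by a strategic agent (see [10]). They alternate when such steps are nested. In the algebraic case, Goldberg and Jerrum [13] used quantifier elimination to obtain polynomial bounds for any fixed number of alternations. With exponentials, quantifiers cannot be eliminated.

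The purpose of this work is to show that bounds of the same shape hold nonetheless. The VC dimension is polynomial in the length of the formula for each fixed number of alternations, and singly exponential in general. Both statements are optimal up to a constant factor in the exponent.

The question is tied to that of bounding the topology of definable sets. For arbitrary formulas with unrestricted exponentials, recursive bounds were given in [2] and primitive recursive ones in [3]. The theory of *sharp* o-minimality [5] provides bounds that are polynomial in the degrees once the numbers of variables and of transcendental functions are fixed. It applies to restricted Pfaffian functions by [6], and to the exponential by the recent work [4]. By itself it does not control the dependence on those numbers, which are what grows with the size of a network.

Singly exponential bounds for Betti numbers were proved by Gabrielov, Vorobjov, and Zell [12, 21] for a fixed number of alternations, provided that the variables range over a compact cube and the quantifier-free part defines an open or a closed set. Gabrielov and Vorobjov [11] removed these conditions for existential formulas, by means of compact approximations. Clutha's thesis [7] states a bound for arbitrary formulas, based on the same approximations, so a statement of the type of our Theorem 2 first appears there. We have not verified that argument and do not use it. The recent preprint [22] treats two blocks on a compact cube as a problem in its own right, and we show in Section 6 that one cannot simply substitute the approximation of [11] under alternating quantifiers. We know of no earlier polynomial VC bound for alternating unbounded quantifiers.

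The difficulty is visible in the sentence $\forall x\,\exists y\,[x=0\vee xy=1]$. It is true, but it becomes false if $y$ is confined to any bounded interval. Our main step replaces a block of $n$ quantifiers by a maximum over a cube, at the price of evaluating the rest of the formula at $n+1$ different precisions. This is repeated at each block, and it adds neither variables nor alternations. The use of $n+1$ scales is suggested by the "telescopes" of [11] and by Koiran's treatment of generic quantifiers [16]. The resulting minimax functions are then estimated by a version of the method of [12].

In closing, we point out what is not claimed. Without quantifiers we recover the order of magnitude in [14] and do not improve it. Also, Wilkie's o-minimality theorem [20] is used to show that suitable precisions exist, and we give no way of computing them. Their values do not enter the bounds. No conjecture from number theory is needed.

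## 2 Formulas and Networks

Throughout, $|\cdot|$ is the maximum norm, logarithms are to base 2, and $C$ denotes an absolute constant, not always the same one. A *box* is a product of compact intervals, some of which may be points. The sum of the Betti numbers of $X$, with rational coefficients, is written $b(X)$. It bounds the number of connected components of a definable set.

**Definition 2.1** A *formula of format* $(n_1,\dots,n_\nu;s)$ is an expression
$$\Phi(x)\ \equiv\ Q_1y_1\cdots Q_\nu y_\nu\ \varphi(x,y_1,\dots,y_\nu).\tag{1}$$
Here $\nu\ge0$, the quantifiers alternate, and $y_\ell$ ranges over all of $\mathbb R^{n_\ell}$, with $n_\ell\ge1$. The formula $\varphi$ is any Boolean combination of conditions $f_i>0$, $f_i=0$, $f_i<0$, where $f_1,\dots,f_s:\mathbb R^N\to\mathbb R$ are continuous functions of all the variables. □

We write $\mathcal S(\Phi)$ for the set defined by $\Phi$. Setting $n_0=n_{\nu+1}=0$, we let
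$$\Pi:=\prod_{\ell=1}^{\nu}(1+n_\ell),\qquad \Pi^*:=\prod_{\ell=1}^{\nu+1}\bigl(1+\max(n_{\ell-1},n_\ell)\bigr).$$
Thus $\Pi^*\le\Pi^2$ and $\Pi^*\le(1+\max n_\ell)^{\nu+1}$.

**Definition 2.2** A function $f:\mathbb R^N\to\mathbb R$ is *Pfaffian of complexity* $(q,D)$, where $D\ge1$, if there are smooth functions $h_1,\dots,h_q$ on $\mathbb R^N$ (a *chain*) and polynomials $P,P_{jk}$ of degree at most $D$ such that
$$\frac{\partial h_j}{\partial z_k}=P_{jk}(z,h_1,\dots,h_j),\qquad f=P(z,h_1,\dots,h_q).\qquad\square$$

Affine substitutions preserve complexity. Different functions in one formula may use different chains.

Let $L_0$ be the language with real constants, the symbols $+,-,\cdot,<,=,\neg,\wedge,\vee$, and the functions $\exp$, $\sigma_s$, $\arctan$, and $\operatorname{erf}$. The *length* of a formula is its number of symbols, each variable or constant counting as one. By the chain rule, a term of length $\lambda$ has complexity $(2\lambda,3\lambda)$.

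**Definition 2.3** A *network with $\nu$-block gates* is an acyclic graph with one output node. Each computation node computes a real function of the weights, the inputs, and the values at its predecessors. The graph of this function is defined by a prenex $L_0$-formula with at most $\nu$ blocks. The *size* of the network is the total length of these formulas. □

Ordinary sigmoidal, threshold, and piecewise linear gates need no quantifiers. Two blocks suffice for the supremum over $\mathbb R^n$ of a bounded term, or for a coordinate of a unique global minimizer. Three suffice for a value $\inf\sup$.

## 3 Statements of Main Results

The upper bounds below are proved in Section 5, and the lower bounds in Section 6.

### 3.1 Vapnik-Chervonenkis Dimension

Let the free variables of $\Phi$ be divided into weights $w\in\mathbb R^r$, $r\ge1$, and inputs $x$. Each $w$ induces a *dichotomy* of any finite set of inputs, according to the truth of $\Phi(w,x)$. The dimension $\mathrm{VC}(\Phi)$ is the supremum of those $k$ for which some set of $k$ inputs has all $2^k$ dichotomies induced.

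**Theorem 1** *Let $\Phi(w,x)$ have format $(n_1,\dots,n_\nu;s)$, with each $f_i$ Pfaffian of complexity $(q,D)$. Then, with $\Gamma=r\Pi^*$,*
$$\mathrm{VC}(\Phi)\ \le\ q^2\Gamma^2+C(q+1)\,\Gamma\log(2sD\Gamma).$$

**Corollary 3.1** Every $L_0$-formula of length $\lambda$ has VC dimension at most $2^{C\lambda}$. If it is prenex with $\nu$ blocks, the dimension is at most $C\lambda^{2\nu+6}$. □

For a network, the VC dimension is that of the condition "output $>0$." The pseudo-dimension is that of "output $>t$," with $t$ an additional input.

**Corollary 3.2** A network of size $\lambda$ with $\nu$-block gates has VC dimension and pseudo-dimension at most $(C\lambda)^{2\nu+8}$, whatever its depth. □

### 3.2 Betti Numbers

**Theorem 2** *Let $\Phi(x)$, $x\in\mathbb R^m$, $m\ge1$, have format $(n_1,\dots,n_\nu;s)$, with each $f_i$ Pfaffian of complexity $(q,D)$. Then, with $\Delta=m\Pi$,*
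$$b(\mathcal S(\Phi))\ \le\ 2^{q^2\Delta^2/2}\,(2sD\Delta)^{C(q+1)\Delta}.$$

In particular, a subset of the line defined by an $L_0$-formula of length $\lambda$ is a union of at most $2^{2^{C\lambda}}$ points and intervals.

### 3.3 A Transfer Principle

Both results are instances of a statement that does not mention Pfaffian functions. Given $f_1,\dots,f_s$, let $\mu(d)$ be the largest value of
$$b\bigl(\{v\in I\mid f_{i_1}(\pi_1v)=c_1,\ \dots,\ f_{i_k}(\pi_kv)=c_k\}\bigr)$$
over $0\le k\le d$, indices $i_j$, boxes $I\subset\mathbb R^d$, affine maps $\pi_j:\mathbb R^d\to\mathbb R^N$, and reals $c_j$. In an o-minimal structure $\mu(d)$ is finite, since these sets belong to finitely many definable families.

**Theorem 3** *Let $\Phi$ be as in (1), with the $f_i$ definable in an o-minimal expansion of the real field.*

1. *If $\Phi$ has $r$ weights and $\Gamma=r\Pi^*$, then it induces at most $k^r(2s\Gamma)^{C\Gamma}\mu(\Gamma)$ dichotomies on any $k\ge1$ inputs.*
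2. *If $\Phi$ has $m\ge1$ free variables and $\Delta=m\Pi$, then $b(\mathcal S(\Phi))\le(2s\Delta)^{C\Delta}\mu(\Delta)$.*

This applies to all continuous exp-RA definable functions in the sense of [17]. It also shows that any improvement of Khovanskii's bound for systems of equations will pass at once to all first order formulas.

### 3.4 Lower Bounds

**Theorem 4** *For all $n,\nu\ge2$ there is a prenex formula $\Phi(w,x)$ of length at most $Cn\nu$, with one weight, one input, only affine functions, and $\nu$ blocks of at most $2n+4$ variables, such that $\mathrm{VC}(\Phi)\ge n^{\nu-1}$. For a suitable $x$, the set defined by $\Phi(\cdot,x)$ has at least $2^{n^{\nu-1}-1}$ components.*

**Remark 3.3** Taking $n=2$, we see that the worst cases for length $\lambda$ are $2^{\Theta(\lambda)}$ for the VC dimension and $2^{2^{\Theta(\lambda)}}$ for the number of components. For fixed $\nu$, the best exponent in Corollary 3.1 lies between $\nu-1$ and $2\nu+6$. The factor 2 comes only from the square in Khovanskii's bound: for $q=0$, Theorem 1 is $O(n^{\nu+1}\log n)$ on these examples. □

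## 4 Some Facts on Definable Sets

From now on an o-minimal expansion of the real field is fixed, and "definable" refers to it, with parameters.

### 4.1 Standard Tools

We use cell decomposition, dimension theory, definable choice, and triangulation as in [18, 8], together with the following facts.

**(F1)** Let $F$ be a definable real function on $S\subseteq\mathbb R^m\times\mathbb R^n$ that is continuous on each fibre $S_x$. Then $\mathbb R^m$ has a finite partition into cells $E$ such that $F$ is continuous on each $S\cap(E\times\mathbb R^n)$. (See [18], Chapter 6, §2, applied to the bounded function $F/(1+|F|)$.)

**(F2)** Let $H$ be continuous and definable on a box. For small $\delta>0$, the inclusions $\{H\ge0\}\subseteq\{H\ge-\delta\}$ and $\{H\ge\delta\}\subseteq\{H>0\}$ are homotopy equivalences. (This follows from the triangulation of functions [8].)

**(F3)** For each definable $X\subseteq\mathbb R^m$ there are definable sets $K\subseteq X\subseteq U$, with $K$ compact and $U$ open, such that $K$ is a deformation retract of both $X$ and $U$.

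To see this, identify $\mathbb R^m$ with an open cube, triangulate the closed cube compatibly with $X$ and with its boundary, and subdivide barycentrically. Let $K$ be the full subcomplex on the vertices in $X$, and $U$ the union of their open stars. The linear deformation of $U$ onto $K$ keeps each point of $X$ in its original open simplex.

**(F4)** (Mayer-Vietoris.) For compact definable $A_1,\dots,A_u\subset\mathbb R^d$,
$$b\Bigl(\bigcup_jA_j\Bigr)\le\sum_{1\le|J|\le d}b\Bigl(\bigcap_{j\in J}A_j\Bigr).$$

**(F5)** (Alexander duality.) For compact definable $A\subset\mathbb R^d$, $b(\mathbb R^d\setminus A)=b(A)+1$.

**(F6)** (Descent [12, 21].) Let $Z\subset\mathbb R^d\times\mathbb R^n$ be compact and definable, with projection $A\subset\mathbb R^d$. Put $W_p=\{(v,y_0,\dots,y_p)\mid(v,y_k)\in Z\text{ for all }k\}$. Then $b(A)\le\sum_{p=0}^{d-1}b(W_p)$.

The sums in (F4) and (F6) stop where they do because compact definable subsets of $\mathbb R^d$, $d\geq1$, have no homology in degrees $\ge d$.

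### 4.2 A Covering Lemma

Think of $\kappa(x,y)$ as the precision needed to decide some property at $(x,y)$. Think of $\varepsilon(a)$ as the radius within which a decision made at precision $a$ is stable. The next result says that $n+1$ precisions cover a cube in $\mathbb R^n$, no matter how fast $\varepsilon$ decreases.

**Lemma 4.1** Let $\kappa:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be definable, $m\ge0$. There is a definable $\kappa_1:\mathbb R^m\to\mathbb R$ with the following property. For every $a\ge1$ and every function $\varepsilon:[1,\infty)\to(0,\infty)$ there are $a_0,\dots,a_n\ge a$ such that, whenever $\kappa_1(x)\le a$ and $|y'|\le a$, there exist $j$ and $y$ with
$$\kappa(x,y)\le a_j\quad\text{and}\quad|y-y'|\le\varepsilon(a_j).$$

*Proof.* Put $Z_n(x)=\mathbb R^n$. Let $Z_{j-1}(x)$ be the closure of the set of discontinuities of $\kappa(x,\cdot)$ restricted to $Z_j(x)$. These closed sets are uniformly definable in $x$. The dimension drops at each step, so $\dim Z_j(x)\le j$ and $Z_{-1}(x)=\emptyset$. Define
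$$\delta_j(x,y)=\min\{1,\operatorname{dist}(y,Z_j(x))\},$$
with value 1 if $Z_j(x)$ is empty. This function is 1-Lipschitz in $y$.

By (F1), partition $\mathbb R^m$ into cells $E$ so that each $\delta_j$ is continuous on $E\times\mathbb R^n$, and $\kappa$ is continuous on each set $\{x\in E,\ \delta_j=0,\ \delta_{j-1}>0\}$. For $x\in E$ let
$$\kappa_1(x)=|x|+1/\operatorname{dist}(x,\overline E\setminus E),$$
omitting the last term if $E$ is closed. Cells are locally closed, so $\kappa_1$ is finite and $E_a:=\{x\in E\mid\kappa_1(x)\le a\}$ is compact.

Given $a$ and $\varepsilon$, put $\varepsilon_{-1}=1$ and proceed for $j=0,\dots,n$. The finitely many sets
$$\{(x,y)\mid x\in E_a,\ |y|\le a+1,\ \delta_j(x,y)=0,\ \delta_{j-1}(x,y)\ge\varepsilon_{j-1}/2\}\tag{2}$$
are compact, and $\kappa$ is continuous on each. Let $a_j\ge a$ bound $\kappa$ on all of them, and put $\varepsilon_j=\min\{\varepsilon(a_j),\varepsilon_{j-1}/2\}$.

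Now let $\kappa_1(x)\le a$ and $|y'|\le a$. Since $\delta_n=0$, there is a least $j\ge0$ with $\delta_j(x,y')<\varepsilon_j$. Pick $y\in Z_j(x)$ with $|y-y'|<\varepsilon_j$. We have $\delta_{j-1}(x,y')\ge\varepsilon_{j-1}$, also when $j=0$, and so $\delta_{j-1}(x,y)\ge\varepsilon_{j-1}/2$. Thus $(x,y)$ lies in a set (2), and $\kappa(x,y)\le a_j$. ∎

**Corollary 4.2** Let $K\subset\mathbb R^n$ be compact and definable, and let $\kappa:K\to\mathbb R$ be definable. For $a$ and $\varepsilon$ as above, there are $a_0,\dots,a_n\ge a$ such that each point of $K$ lies, for some $j$, within $\varepsilon(a_j)$ of a point $y\in K$ with $\kappa(y)\le a_j$.

*Proof.* Assume $K\ne\emptyset$, and extend $\kappa$ by $1/\operatorname{dist}(y,K)$ outside $K$. Enlarge $a$ so that $K\subseteq[-a,a]^n$, and decrease $\varepsilon$ so that $\varepsilon(t)<1/t$. Apply the Lemma with $m=0$, where $\kappa_1=0$. A point $y\notin K$ with $\kappa(y)\le a_j$ is farther than $\varepsilon(a_j)$ from $K$, so the point obtained lies in $K$. ∎

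### 4.3 Maxima and Minima

For a continuous definable $G:\mathbb R^d\to\mathbb R$, $d\ge1$, let
$$B(G):=\sup\ b(I\cap\{G\ge c\}),$$
the supremum being over all boxes $I$ and reals $c$. Note that $B(G)\ge1$.

**Lemma 4.3** For continuous definable $G,G_1,\dots,G_u$ on $\mathbb R^d$, with $J$ ranging over the nonempty sets of at most $d$ indices,
$$B(-G)\le8^dB(G),\tag{3}$$
$$B(\max_jG_j)\le u^d\max_JB(\min_{j\in J}G_j),\tag{4}$$
$$B(\min_jG_j)\le(64u)^d\max_JB(\max_{j\in J}G_j).\tag{5}$$

*Proof.* Let $I=\prod[\alpha_i,\omega_i]$ and $A=I\cap\{-G\ge c\}$. On the box $I'=\prod[\alpha_i-1,\omega_i+1]$, let $H$ be the maximum of $G+c$ and the $2d$ functions $\alpha_i-v_i$ and $v_i-\omega_i$. Then $\{H>0\}=I'\setminus A$, which is a deformation retract of $\mathbb R^d\setminus A$. By (F5) and (F2), $b(A)\le b(\{H\ge\delta\})$ for small $\delta$.

The set $\{H\ge\delta\}$ is the union of $I'\cap\{G\ge\delta-c\}$ and $2d$ boxes. Each intersection of some of these sets has $b\le B(G)$. By (F4), $b(A)\le2^{2d+1}B(G)$, which gives (3).

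Inequality (4) follows from (F4), as there are at most $u^d$ sets $J$. For (5), apply (4) to the $-G_j$ and use (3) twice. ∎

The next estimate uses a general position argument familiar from real algebraic geometry (cf. [1]).

**Lemma 4.4** Let $G$ be obtained by any number of maxima and minima from continuous definable functions $h_1,\dots,h_u$ on $\mathbb R^d$. Assume that $b(I\cap\{h_j=c_j,\ j\in J\})\le\mu$ for all boxes $I$, all reals $c_j$, and all $J$ with $0\le|J|\le d$. Then $B(G)\le(2u+2)^d\mu$.

*Proof.* Write $G=\Lambda(h_1,\dots,h_u)$, fix $I$ and $c$, and take $\delta$ from (F2) for $G-c$. Choose $c_j\in(c-\delta,c)$ so that no $d+1$ of the sets $Z_j=I\cap\{h_j=c_j\}$ have a common point. This is possible because a definable image of $I$ in $\mathbb R^{d+1}$ is nowhere dense. The compact set
$$A=\{v\in I\mid\Lambda(h_1-c_1,\dots,h_u-c_u)\ge0\}$$
lies between $I\cap\{G\ge c\}$ and $I\cap\{G\ge c-\delta\}$. Hence $b(I\cap\{G\ge c\})\le b(A)$.

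Put $Z_J=I\cap\bigcap_{j\in J}Z_j$ and $Z_J^\circ=Z_J\setminus\bigcup_{j\notin J}Z_j$. Membership in $A$ depends only on the signs of the $h_j-c_j$, so $A\cap Z_J^\circ$ is a union of components of $Z_J^\circ$.

Let $b_c$ denote the total dimension of cohomology with compact supports. Filter $A$ by the closed sets of points lying on at least $k$ of the $Z_j$. The successive differences are the topological disjoint unions of the sets $A\cap Z_J^\circ$ with $|J|=k$. The exact sequence of a closed subset therefore gives $b(A)\le\sum_Jb_c(Z_J^\circ)$. The same sequence and (F4) give
$$b_c(Z_J^\circ)\le b(Z_J)+b\Bigl(\bigcup_{j\notin J}Z_{J\cup\{j\}}\Bigr)\le\sum_{J'\supseteq J}b(Z_{J'}).$$
Only sets with $|J'|\le d$ contribute. There are at most $(u+1)^d$ of them, and each has at most $2^d$ subsets $J$. ∎

## 5 Proofs

Fix continuous definable functions $f_1,\dots,f_s$ on $\mathbb R^N$.

### 5.1 Bounding the Quantifiers

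We define classes $\mathcal G(\mathbf n)$ of continuous definable functions, on spaces $\mathbb R^d$ of any dimension, by induction on the list $\mathbf n=(n_1,\dots,n_\nu)$.

The class $\mathcal G(\,)$ consists of the *leaves*. A leaf is obtained by maxima and minima from the $4s$ functions $\pm f_i\circ\pi\pm\eta$, for one affine map $\pi:\mathbb R^d\to\mathbb R^N$ and one real $\eta$. For $\mathbf n=(n,\mathbf n')$, the class $\mathcal G(\mathbf n)$ consists of the functions
$$g(v)=\max_{y\in[-1,1]^n}\ \min_{0\le j\le n}\bigl(-g_j(v,y)\bigr),\qquad g_0,\dots,g_n\in\mathcal G(\mathbf n').\tag{6}$$

Each class is closed under affine substitutions, so any cube may be used in (6). The negative of a leaf is a leaf. Dummy variables and repeated terms give two *padding rules*:

- If $g\in\mathcal G(\mathbf n)$, then $-g\in\mathcal G(n,\mathbf n)$ for any $n\ge1$. In particular, leaves belong to every class.
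- The class $\mathcal G(\mathbf n)$ can only grow if entries of $\mathbf n$ are increased or new entries are appended.

A formula has *type* $(\,)$ if it is quantifier-free. It has type $(n,\mathbf n')$ if it is $\exists y\,\neg\Psi(x,y)$, with $y\in\mathbb R^n$ and $\Psi$ of type $\mathbf n'$. Every formula (1), or else its negation, is equivalent to one of type $(n_1,\dots,n_\nu)$.

We say that $g$ *decides $\Phi$ at $x$ with radius $\varepsilon$* if, at all $x'$ with $|x'-x|\le\varepsilon$, the value $g(x')$ is positive when $\Phi(x)$ is true and negative when $\Phi(x)$ is false.

**Proposition 5.1** Let $\Phi(x)$ have type $\mathbf n$. There is a definable real function $\kappa(x)$ such that, for every $a\ge1$, some $g_a\in\mathcal G(\mathbf n)$ decides $\Phi$, with one radius $\varepsilon(a)>0$, at all $x$ with $\kappa(x)\le a$.

*Proof.* Suppose first that $\Phi$ is quantifier-free, and let
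$$\kappa(x)=|x|+\sum_{i:\,f_i(x)\ne0}1/|f_i(x)|.$$
If $\kappa(x)\le a$, then $|x|\le a$, and each $f_i(x)$ is zero or has modulus at least $1/a$. Put $\eta=1/(2a)$. By uniform continuity there is an $\varepsilon>0$ such that each $f_i$ changes by less than $\eta$ within distance $\varepsilon$ of any such $x$. Then $f_i-\eta$ decides $f_i>0$, and $-f_i-\eta$ decides $f_i<0$. The condition $f_i=0$ is a Boolean combination of these two. Translating $\neg,\wedge,\vee$ into $-,\min,\max$ produces the required leaf.

Now let $\Phi\equiv\exists y\,\neg\Psi(x,y)$, with $y\in\mathbb R^n$, and let $\kappa,g_a,\varepsilon$ be given for $\Psi$. Take $\kappa_1$ from Lemma 4.1. On $\mathcal S(\Phi)$, choose a definable witness $y(x)$ with $\neg\Psi(x,y(x))$, and put $\kappa_2(x)=\max\{|y(x)|,\kappa(x,y(x))\}$. Put $\kappa_2=0$ elsewhere. We claim that $\max(\kappa_1,\kappa_2)$ serves for $\Phi$.

Given $a$, take $a_0,\dots,a_n\ge a$ from Lemma 4.1, and set
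$$g(x')=\max_{|y'|\le a}\ \min_{0\le j\le n}\bigl(-g_{a_j}(x',y')\bigr),\qquad\varepsilon'=\min_j\varepsilon(a_j).$$
Suppose that $\kappa_1(x),\kappa_2(x)\le a$ and $|x'-x|\le\varepsilon'$.

If $\Phi(x)$ is true, then $|y(x)|\le a$ and $\kappa(x,y(x))\le a_j$ for all $j$. Thus $g_{a_j}(x',y(x))<0$ for all $j$, and $g(x')>0$.

If $\Phi(x)$ is false, then $\Psi(x,y)$ holds for every $y$. Let $y'$ attain the maximum defining $g(x')$, and take $j$ and $y$ from Lemma 4.1. Then $\kappa(x,y)\le a_j$, and $(x',y')$ is within $\varepsilon(a_j)$ of $(x,y)$. Hence $g_{a_j}(x',y')>0$, and $g(x')<0$. ∎

If it is $\neg\Phi$ that has type $\mathbf n$, the same conclusion holds with $-g_a\in\mathcal G(\mathbf n)$.

### 5.2 The Minimax Estimate

Let $M(\mathbf n,d)$ be the supremum of $B(\max(g_1,\dots,g_d))$ over all $g_1,\dots,g_d\in\mathcal G(\mathbf n)$ on $\mathbb R^d$, repetitions allowed. By (4) and (5), if $G$ is the maximum or the minimum of $u$ members of $\mathcal G(\mathbf n)$ on $\mathbb R^d$, then
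$$B(G)\le(64du)^dM(\mathbf n,d).\tag{7}$$

**Proposition 5.2** With $\Delta=d\prod(1+n_\ell)$, we have $M(\mathbf n,d)\le(2s\Delta)^{50\Delta}\mu(\Delta)$.

*Proof.* A maximum of $d$ leaves is built from $4sd$ functions, so Lemma 4.4 gives
$$M((\,),d)\le(10sd)^d\mu(d).\tag{8}$$

Let $\mathbf n=(n,\mathbf n')$ and $d'=d(n+1)$. Take $g_1,\dots,g_d$ as in (6), with constituents $g_{ij}\in\mathcal G(\mathbf n')$. The set $I\cap\{\max_ig_i\ge c\}$ is the projection of
$$Z=\{(v,y)\in I\times[-1,1]^n\mid\max_i\min_j(-g_{ij}(v,y))\ge c\}.$$
We apply (F6). For $p<d$, regard $W_p$ as a subset of $\mathbb R^{d'}$, the unused coordinates being zero. It is the intersection of a box with $\{F\ge c\}$, where
$$F=\min_{0\le k\le p}\ \max_{1\le i\le d}\ \min_{0\le j\le n}\bigl(-g_{ij}(v,y_k)\bigr).$$

We estimate $B(F)$ in four steps, all in dimension $d'$.

1. By (5), at the cost of a factor $(64d)^{d'}$, we pass to a maximum of the inner minima over at most $d^2$ pairs $(k,i)$.
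2. By (4), at the cost of $d^{2d'}$, we pass to a minimum of at most $d'(n+1)\le d'^2$ functions $-g_{ij}(v,y_k)$.
3. By (3), at the cost of $8^{d'}$, we pass to a maximum of at most $d'^2$ members of $\mathcal G(\mathbf n')$.
4. By (7), this last function has $B\le(64d'^3)^{d'}M(\mathbf n',d')$.

Summing over $p$, and using $d'\ge2$, we obtain
$$M(\mathbf n,d)\le d\,(2^{15}d'^6)^{d'}M(\mathbf n',d')\le d'^{\,22d'}M(\mathbf n',d').$$
When this is iterated, the dimension at least doubles at each step and ends at $\Delta$. The product of the factors is therefore at most $\Delta^{44\Delta}$. Now apply (8) in dimension $\Delta$. ∎

### 5.3 The Transfer Result

We prove Part 1 of Theorem 3. Negating $\Phi$ does not change the number of dichotomies, so assume that it has type $\mathbf n$. Given $x_1,\dots,x_k$, pick one weight vector $w$ for each dichotomy induced. Apply Proposition 5.1 with $a$ larger than $\kappa$ at the finitely many pairs $(w,x_i)$, and put $G_i=g_a(\cdot,x_i)\in\mathcal G(\mathbf n)$.

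At the chosen weights, the $G_i$ are nonzero and their signs give the dichotomies. For a large box $I$ and a small $c>0$, these weights thus lie in distinct components of $I\cap\{\min_i|G_i|\ge c\}$. By (5), their number is at most
$$(64k)^r\max_{1\le|J|\le r}B\bigl(\max_{i\in J}\max(G_i,-G_i)\bigr).$$

Let $\mathbf n^*$ have entries $\max(n_{\ell-1},n_\ell)$, $1\le\ell\le\nu+1$, or be empty if $\nu=0$. By the padding rules, both $G_i$ and $-G_i$ belong to $\mathcal G(\mathbf n^*)$. By (7), the number of dichotomies is at most $(64k)^r(128r^2)^rM(\mathbf n^*,r)$. Proposition 5.2 completes the proof of Part 1.

For Part 2, let $X=\mathcal S(\Phi)$, and take $K\subseteq X\subseteq U$ from (F3). Choose a box $I\supseteq K$ and put $L=I\setminus U$, a compact set disjoint from $X$. Let $\kappa,g_a,\varepsilon$ be as in Proposition 5.1. We separate $K$ from $L$ by using Corollary 4.2 twice.

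First, for each $a\ge1$, apply it to $L$. This gives $a_0,\dots,a_m\ge a$ such that $H_a:=\min_jg_{a_j}$ is negative on all of $L$. Moreover, $H_a$ is positive within distance $\varepsilon'(a):=\min_j\varepsilon(a_j)$ of each $x\in K$ with $\kappa(x)\le a$.

Second, apply it to $K$, with the function $\varepsilon'$. This gives $t_0,\dots,t_m$ such that $G:=\max_jH_{t_j}$ is positive on $K$. It is still negative on $L$.

The set $Y=I\cap\{G\ge0\}$ therefore satisfies $K\subseteq Y\subseteq U$. So $K$ is a retract of $Y$, and
$$b(X)=b(K)\le b(Y)\le B(G).$$
Inequality (4) reduces $G$ to minima of at most $m(m+1)$ functions $g_a$. By (7), together with (3) if it is the $-g_a$ that lie in $\mathcal G(\mathbf n)$, we get $B(G)\le(2m)^{Cm}M(\mathbf n,m)$. Proposition 5.2 again gives the result. ∎

### 5.4 The Pfaffian Results

Two published theorems are needed. The first is Wilkie's [20]: the expansion of the real field by Pfaffian functions defined on whole spaces $\mathbb R^N$ is o-minimal. The second is Khovanskii's bound ([15]; see also [21]).

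**Fact.** A compact subset of $\mathbb R^n$ that is the common zero set of functions of complexity $(Q,D)$, all with the same chain, has sum of Betti numbers at most $2^{Q(Q-1)/2}(CnD)^{n+Q}$.

Let $V\subseteq I=\prod[\alpha_i,\omega_i]$ be one of the sets in the definition of $\mu(d)$. Its equations have a common chain of length at most $qd$. Add $d$ variables $t_i$ and the equations $t_i^2=(v_i-\alpha_i)(\omega_i-v_i)$. The resulting zero set $\widetilde V\subset\mathbb R^{2d}$ is compact, and its projection onto $V$ has a continuous section. Thus $b(V)\le b(\widetilde V)$, and
$$\mu(d)\le2^{q^2d^2/2}(CdD)^{(q+2)d}.\tag{9}$$
Theorem 2 follows from (9) and Part 2 of Theorem 3.

If all dichotomies of $k$ inputs are induced, Part 1 gives $2^k\le k^rT$, with $T=(2s\Gamma)^{C\Gamma}\mu(\Gamma)$. Since $\log k\le k/(2r)+\log(2r)$, it follows that $k\le2\log T+2r\log(2r)$. With (9), this is Theorem 1. ∎

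For Corollary 3.1, we may take $r,s\le\lambda$, $q\le2\lambda$, and $D\le3\lambda$. A prenex formula with $\nu$ blocks has $1+n_\ell\le\lambda$, so $\Gamma\le\lambda^{\nu+2}$. An arbitrary formula has a prenex form with the same terms, up to renaming of variables, and with $\sum n_\ell\le\lambda$. Then $\Pi\le2^\lambda$ and $\Gamma\le\lambda4^\lambda$.

For Corollary 3.2, introduce a variable $z_l$ for each node, and let $\Theta_l$ define its gate. The output exceeds $t$ if and only if
$$\exists z\ \Bigl[z_{\rm out}>t\ \wedge\ \bigwedge_l\Theta_l\Bigr].$$
Rename the bound variables apart. The prefix of each $\Theta_l$ fits into the pattern $\exists\forall\exists\cdots$ of $\nu+1$ blocks, so the prefixes can be merged block by block. The result is a prenex formula of length $O(\lambda)$ with at most $\nu+1$ blocks, and Corollary 3.1 applies. ∎

## 6 Counterexamples

We first prove Theorem 4, by the iteration device of Fischer and Rabin in the manner of [9, 19]. Let $\beta(t)$ be 1 if $2t\ge1$ and 0 otherwise. Define $F:\mathbb R^2\to\mathbb R^2$ by
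$$F(t,i)=\begin{cases}(2t-\beta(t),\,i-1)&\text{if }i>1,\\ (\beta(t),0)&\text{if }i=1,\\ (t,i)&\text{if }i<1.\end{cases}$$
Its graph is defined by a quantifier-free affine formula $\Theta_0$. If $w\in[0,1)$ and $x\in\{1,\dots,k\}$, then $F^k(w,x)=(1,0)$ exactly when the $x$th binary digit of $w$ is 1.

Suppose that $\Theta_\ell$ defines the graph of a map $E:\mathbb R^2\to\mathbb R^2$. Let $\Theta_{\ell+1}(p_0,p')$ be
$$\forall p_1,\dots,p_n\ \exists u,u'\ \Bigl[p_n=p'\ \vee\ \Bigl(\neg\Theta_\ell(u,u')\wedge\bigvee_{i=1}^n(u=p_{i-1}\wedge u'=p_i)\Bigr)\Bigr].$$
It says that each sequence starting at $p_0$ either ends at $p'$ or contains a wrong step. So it defines the graph of $E^n$.

For $\ell\ge1$, the first block of $\neg\Theta_\ell$ is existential and merges with $\exists u,u'$. Hence $\Theta_{\nu-1}$ has a prenex form of length $O(n\nu)$, with $\nu$ blocks of at most $2n+4$ variables. It defines the graph of $F^k$, where $k=n^{\nu-1}$. The formula $\Phi(w,x)\equiv\Theta_{\nu-1}((w,x),(1,0))$ induces all dichotomies of $\{1,\dots,k\}$, and $\Phi(\cdot,k)$ defines a set with at least $2^{k-1}$ components. ∎

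Next, Corollary 3.1 cannot be extended to a language with a symbol for every restricted analytic function. The restriction of $\cos(Mt)$ to $[-1,1]$ would be a single symbol, while the VC dimension of the condition $\cos(Mwx)>0$ on $[-1,1]^2$ tends to infinity with $M$ (cf. [17], Section 6). In that generality, some quantity such as $\mu$ in Theorem 3 is unavoidable.

Finally, we show that it is not enough to approximate the quantifier-free part once and for all. The approximation of [11] uses scales $0<\varepsilon_0\ll\delta_0\ll\varepsilon_1\ll\delta_1\ll\cdots\ll1$. In each complete sign condition that implies $\varphi$, it replaces $f>0$, $f=0$, $f<0$ by $f\ge\delta_j$, $|f|\le\varepsilon_j$, $f\le-\delta_j$. It then takes the union over all these conditions and all $j$.

With all variables in $[0,1]$, consider
$$\exists x\,\forall y\ \bigl[(x=0\wedge y\ne0)\vee(x>0\wedge y\ne1)\vee P(z)=0\bigr],$$
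where $P$ is a polynomial with exactly $k$ distinct roots in $[0,1]$. The formula defines the set of these roots. Replace the bracket by its approximation with at least four scales. For any $z$, there are three scales $i<j<l$ at each of which $|P(z)|$ is outside the gap between $\varepsilon$ and $\delta$.

Take $x=\delta_j$, which counts as positive at scales $i$ and $j$, and as zero at scale $l$. Scale $j$ accepts $y\in[0,\varepsilon_j]$, scale $i$ accepts $y\in[\delta_i,1-\delta_i]$, and scale $l$ accepts $y\in[1-\varepsilon_l,1]$. These intervals cover $[0,1]$. The modified formula thus holds for every $z$, and $k$ components have become one. This is why Proposition 5.1 chooses new precisions at every block.
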